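# The Value of Memory and Foresight in a Class of Nonstandard Stochastic Control Problems with Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much the controller in Başar's active-learning problem can gain from knowing more than the present value of its preference process. For Gaussian preferences with arbitrary covariance and $n$ stages, knowing the whole path in advance multiplies the optimal payoff of causal (possibly randomized) policies by at most $(1+o(1))\pi^{-2}\ln^2 n$. The original first-order model attains this constant. For all Gaussian preferences, Başar's memoryless linear rule, with suitable gains, is within a factor $O(\ln^2 n)$ of the clairvoyant optimum. On some stable invertible ARMA models it falls short of the causal optimum by a factor of that same order. For preferences with arbitrary distribution and dependence, and kurtosis at most $\kappa$, the gain from foresight is $O(\ln^2(n\kappa))$. Without a kurtosis bound it can be of order $\sqrt n$. The discounted infinite horizon is also treated, for preferences of constant variance.**

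## I. Introduction

A controller who profits from surprising an observer must ration its private information, since each action teaches the observer something. Başar [4] solved a problem of this kind, taken from the monetary policy model of Cukierman and Meltzer [8] (see also [5]). The controller's preference is a first-order Gauss–Markov process, and the policy obtained multiplies the observer's current estimation error by a deterministic gain. This rule is optimal among affine policies and, under further conditions, among nonlinear ones. That paper closes by proposing an extension to higher order ARMA processes.

Beyond the first-order case, the present value of the preference no longer summarizes what the controller knows. The past carries news about the future, and in the extreme the whole path is known in advance. We ask how far such knowledge can raise the payoff. For $n$ stages there is an immediate bound of a factor $n$, and we know of no better one in the literature.

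For Gaussian preferences the answer is of order $\ln^2 n$, both for foresight and for improvements on the rule of [4]. In the case of foresight we also find the leading constant. The bound for foresight in fact needs no Gaussian, Markov or stationarity assumption. It holds for every process of bounded kurtosis, provided the causal controller may use nonlinear policies with memory.

Comparisons with a clairvoyant are known as prophet inequalities. In optimal stopping the ratio can be as large as $n$ for dependent rewards [10]. The value of anticipation in other stochastic optimization problems is bounded through causal transport in [1], and linear policies for multistage Gaussian signaling are studied in [14], [15]. Our upper bounds use chaining [9], which has information-theoretic [3] and martingale [6] versions. The correlation of a random vector with a Gaussian vector is expressed through integrals over scales in [11], [13], and part of Section IV-A is in that spirit. The constant $1/\pi$ comes from triangular truncation [2], [12]. The new step is to produce every scale of the chain from a causal policy, whose payoff then bounds the information at that scale.

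Section II formulates the problem and Section III gives the lower bounds. Section IV proves the matching upper bounds for Gaussian preferences. Section V treats general distributions and the infinite horizon, and Section VI concludes.

## II. The General Mathematical Model

There are $n=N+1\ge2$ stages, and $a^i$ denotes the history $(a_0,\dots,a_i)$. The preference $x=(x_0,\dots,x_N)$ is any square-integrable random vector. The controller chooses square-integrable controls to maximize

$$J=E\sum_{i=0}^N\beta^i\Big[x_i\big(u_i-E[u_i|I_i]\big)-\tfrac12u_i^2\Big],\qquad I_i=y^{i-1},\quad y_i=u_i+w_i. \tag{2.1}$$

Here $\beta\in(0,1]$, and the $w_i$ are independent $N(0,\sigma_w)$ variables of variance $\sigma_w>0$, independent of $x$. Adding constants to $x$ does not change $J$, so we take $Ex_i=0$. In [4], $x$ is Gaussian and

$$x_{i+1}=\rho x_i+v_i, \tag{2.2}$$

where $x_0,v_0,v_1,\dots$ are independent, $\operatorname{var}x_0=\sigma_0$ and $\operatorname{var}v_i=\sigma_v$.

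Let $\zeta$ be a private randomizer, independent of $(x,w)$. We compare three classes of policies:

- *rules*, the policies of [4]: $u_i=L_i(x_i-E[x_i|I_i])$ with deterministic gains $L_i$;
- *causal* policies: $u_i=\gamma_i(x^i,I_i,\zeta)$;
- *clairvoyant* policies: $u_i=\gamma_i(x^N,I_i,\zeta)$.

The suprema of $J$ over these classes are $V_R\le V_C\le V_F$, respectively. We write

$$\langle a,b\rangle=\sum_i\beta^iE[a_ib_i],\qquad \|a\|^2=\langle a,a\rangle,\qquad \ell=\lceil\log_2n\rceil .$$

Entropy $H$ and mutual information $\mathbb I$ are in nats. Four observations will be used repeatedly.

First, subtracting $E[u_i|I_i]$ from $u_i$ leaves the observer's sigma fields unchanged and does not lower $J$ (cf. [4, Proposition 4.2]). We may therefore assume that policies are *centered*, meaning $E[u_i|I_i]=0$. Then

$$J=\langle u,x\rangle-\tfrac12\|u\|^2. \tag{2.3}$$

In particular, for Gaussian $x$, $V_R$ is the best payoff of all policies affine in $(x_i,I_i)$.

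Second, under a rule the observer in effect sees $L_jx_j+w_j$, and

$$J=\sum_i\beta^i\big(L_i-\tfrac12L_i^2\big)p_i,\qquad p_i=E\big(x_i-E[x_i\mid L_jx_j+w_j,\ j<i]\big)^2. \tag{2.4}$$

Acting at a single stage gives

$$\beta^iEx_i^2\le2V_R,\qquad \|x\|^2\le2nV_R. \tag{2.5}$$

Since $V_F\le\frac12\|x\|^2$, this proves the trivial bound $V_F\le nV_R$.

Third, call a square-integrable sequence $d$ an *MDS* (martingale difference sequence) if $E[d_i|d^{i-1}]=0$ for all $i$. If an MDS $d\neq0$ is a function of $(x,\zeta)$, then every multiple of it is a centered policy, because $w$ is independent of $d$. The best multiple earns

$$\langle d,x\rangle^2\big/\big(2\|d\|^2\big). \tag{2.6}$$

This policy is causal if each $d_i$ depends only on $(x^i,\zeta)$.

Fourth, let $v$ and $\eta$ be independent standard normal vectors, with $\eta$ generated from $\zeta$. If $F$ is a lower triangular matrix of operator norm at most one, then

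$$Fv+(\mathrm{Id}-FF')^{1/2}\eta \tag{2.7}$$

is standard normal, and its $i$th entry depends only on $(v^i,\zeta)$.

## III. First-Order and ARMA Models: Lower Bounds

We begin with a bound on causal payoffs. As in the game-theoretic argument of [4], it is obtained by fixing a linear predictor for the observer.

**Lemma 3.1:** In model (2.2) with $0<\rho\le1$,

$$2V_C\le\sigma_0+(\sigma_v+\sigma_w)\sum_{i=1}^N\beta^i .$$

*Proof:* Let $u$ be causal and centered. Put $\delta_0=0$, $\delta_{i+1}=\rho(\delta_i+y_i)$ and $\varepsilon=x-\delta$. Since $\langle u,\delta\rangle=0$,

$$2J=\sum_i\beta^i\big[E\varepsilon_i^2-E(\varepsilon_i-u_i)^2\big].$$

Now $\varepsilon_{i+1}=\rho(\varepsilon_i-u_i)-\rho w_i+v_i$, and by causality the three terms are independent. Hence $E\varepsilon_{i+1}^2\le E(\varepsilon_i-u_i)^2+\sigma_v+\sigma_w$. Substitute this into the sum and use $\beta\le1$. □

**Theorem 3.1:** For every $n\ge2$ there are $\rho,\beta\in(0,1)$ and $\sigma_w>0$ such that the Gaussian model (2.2) with $\sigma_0=\sigma_v=1$ satisfies

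$$V_F\ge\pi^{-2}(\ln n)^2\,V_C .$$

*Proof:* Let $\Sigma$ be the covariance matrix of $x$. The vector $d=\Sigma^{-1/2}x$ is standard normal, and hence an MDS.

At $\rho=\beta=1$ we have $\Sigma_{ij}=1+\min(i,j)$. The eigenvalues of this matrix are $[2\sin\frac{(2j-1)\pi}{4n+2}]^{-2}$, $j=1,\dots,n$. Thus

$$\langle d,x\rangle=\operatorname{tr}\Sigma^{1/2}\ge\frac{2n+1}{\pi}\sum_{j=1}^n\frac1{2j-1}>\frac n\pi\ln n .$$

The payoff (2.6) therefore exceeds $n(\ln n)^2/(2\pi^2)$. By continuity it still does so for $\rho,\beta$ slightly below one. Lemma 3.1 gives $V_C\le n(1+\sigma_w)/2$, and it remains to take $\sigma_w$ small. □

The next theorem shows that a gap of the same order arises without foresight, once (2.2) is replaced by an ARMA model.

**Theorem 3.2:** Let $q\ge14$ be even, $n\ge e^{2\pi q}$ and $\sigma_w\le1$. There exist $\beta\in(0,1)$ and a stable, invertible Gaussian ARMA$(q+1,q)$ process, started from rest, for which

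$$V_C\ge\frac{(q-12)^2}{160}\,V_R .$$

*Proof:* Put $a_k=1-e^{-\pi k}$ and

$$h(z)=2+\sum_{k=1}^q(-1)^k\frac{1-z}{1-a_kz}.$$

For $|z|=1$ and $r=|1-z|>0$, we have $|1-az|^2=(1-a)^2+ar^2$. Pairing consecutive terms of the sum and differentiating in $a$ gives

$$|h(z)-2|\le\int_{a_1}^1\frac{r\,da}{(1-a)^2+a_1r^2}\le\frac{\pi}{2\sqrt{a_1}}<2 .$$

By the maximum principle, $0<|h|<4$ on the closed unit disc.

For $\phi$ analytic in the disc, let $\mathsf T(\phi)$ be the $n\times n$ lower triangular Toeplitz matrix of its Taylor coefficients. This map is multiplicative, and the norm of $\mathsf T(\phi)$ is at most $\sup|\phi|$. With $v$ standard normal, define

$$x=\mathsf T\!\left(\frac{h(\rho z)}{1-\rho z}\right)v .$$

For $\rho<1$ this is a stable, invertible ARMA process of the stated order.

*Rules.* The covariance of $x$ is at most $16SS'$, where $S=\mathsf T(1/(1-\rho z))$. This is the covariance of model (2.2) with $\sigma_0=\sigma_v=16$.

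In (2.4) we may assume $0\le L_i\le2$, since setting the other gains to zero removes negative terms and does not decrease any $p_i$. For Gaussian $x$,

$$p_i=\min_cE\Big(x_i-\sum_{j<i}c_j(L_jx_j+w_j)\Big)^2,$$

which is nondecreasing in the covariance matrix of $x$. Hence $V_R$ is at most its value in the first-order model, and Lemma 3.1 gives $V_R\le17n/2$.

*A causal policy.* Let $f(z)=\cos\ln(1-z)=\sum_jf_jz^j$. In the open disc $|f|\le\cosh(\pi/2)<3$, and $f(a_k)=(-1)^k$. Let $d$ be the vector (2.7) with $F=\mathsf T(f)/3$. It is causal, because $v^i$ can be recovered from $x^i$.

At $\rho=\beta=1$, the impulse response of $x$ is $2+\sum_k(-1)^ka_k^j$. Therefore

$$3\langle d,x\rangle=2\sum_{j<n}(n-j)f_j+\sum_{k=1}^q(-1)^k\Big[nf(a_k)-\sum_{j\ge0}\min(j,n)f_ja_k^j\Big].$$

The first term equals $2\cdot\mathbf 1'\mathsf T(f)\mathbf 1$, so it is at least $-6n$. The terms $nf(a_k)$ contribute $nq$. Since $|f_j|\le3$, the remaining terms total at most $3\sum_k(1-a_k)^{-2}\le6e^{2\pi q}\le6n$ in modulus.

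Thus $3\langle d,x\rangle\ge n(q-12)$, and (2.6) is at least $n(q-12)^2/18$. This is $(q-12)^2/153$ times $17n/2$. The claim follows by continuity in $(\rho,\beta)$. □

Taking $q$ close to $(\ln n)/2\pi$ gives $V_C/V_R\ge c\ln^2n$ for large $n$, with an absolute constant $c>0$. The causal policy above uses both memory and randomization. Adding independent Gaussian noise to a rule would not close the gap, since the covariance comparison applies to such rules too.

## IV. Upper Bounds for the Finite Horizon Problem

### A. Removing the Measurement Noise

Define

$$\nu=\sup\{\langle d,x\rangle:\ d\text{ is an MDS},\ \|d\|\le1\},$$

where the joint distribution of $d$ and $x$ is otherwise unrestricted. The following result makes no assumption on the distribution of $x$.

**Proposition 4.1:** $\;V_F\le\frac12\big(\nu+2\sqrt{V_R}\big)^2+2\ell V_R$.

*Proof:* Let $u$ be clairvoyant and centered. It need not be an MDS, since it may react to past noise, so we first construct one.

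Given $(x,w,\zeta)$, draw $d_0,\dots,d_N$ independently, with $d_i$ following the conditional law of $u_i$ given $y^i$. Put $g=y-d$. The conditional law of $(d_i,g_i)$ given $(y^{i-1},d^{i-1})$ is then that of $(u_i,w_i)$ given $y^{i-1}$. Consequently $d$ is an MDS with $\|d\|=\|u\|$, and $g\sim N(0,\sigma_w\mathrm{Id})$.

Also $E[u_id_i]=E(E[u_i|y^i])^2\ge0$, so $\|u-d\|\le\sqrt2\|u\|$. Since $g=u-d+w$,

$$\langle g,\xi\rangle=\langle u-d,\xi\rangle\quad\text{whenever $\xi$ is independent of }w. \tag{4.1}$$

Next, introduce auxiliary vectors $z_0,\dots,z_{\ell-1}$ by adding fresh independent white Gaussian noise to $x$ in successive steps, so that $z_k-x\sim N(0,4^k\sigma_w\mathrm{Id})$. Put

$$m_{k,i}=E[x_i|z_k^{i-1}]\ \ (k<\ell),\qquad m_{\ell,i}=0,\qquad p_{k,i}=E(x_i-m_{k,i})^2 .$$

By (2.4), the rule with constant gain $2^{-k}$ earns at least $2^{-k-1}\|x-m_k\|^2$. Together with (2.5) for $k=\ell$, this gives

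$$\|x-m_k\|^2\le2^{k+1}V_R,\qquad 0\le k\le\ell. \tag{4.2}$$

Let $\xi_k=m_k-m_{k+1}$. Since each $z_k$ is a degraded version of the preceding one, $E\xi_{k,i}^2=p_{k+1,i}-p_{k,i}$.

Fix $t\le N$. The variables $g$, $x$, $z_k^t$, $\xi_k^t$ form a Markov chain. Data processing and the Gaussian maximum entropy bound give

$$\mathbb I(g;\xi_k^t)\le\mathbb I(x;z_k^t)\le\sum_{i\le t}\frac12\ln\Big(1+\frac{p_{k,i}}{4^k\sigma_w}\Big)\le\frac{\sum_{i\le t}p_{k,i}}{2\cdot4^k\sigma_w}.$$

A law with mean $\mu$ has relative entropy at least $|\mu|^2/2\sigma_w$ with respect to $N(0,\sigma_w\mathrm{Id})$. Hence $E\,\big|E[g|\xi_k^t]\big|^2\le4^{-k}\sum_{i\le t}p_{k,i}$, and

$$\sum_{i\le t}E[g_i\xi_{k,i}]\le2^{-k}\Big(\sum_{i\le t}p_{k,i}\Big)^{1/2}\Big(\sum_{i\le t}(p_{k+1,i}-p_{k,i})\Big)^{1/2}\le2^{-k-1}\sum_{i\le t}p_{k+1,i}.$$

Sum these inequalities with weights $\beta^t-\beta^{t+1}$ for $t<N$, and $\beta^N$ for $t=N$. By (4.2), the result is $\langle g,\xi_k\rangle\le2V_R$.

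Finally, (4.1) and (4.2) give

$$\langle u,x\rangle=\langle d,x\rangle+\langle u-d,x-m_0\rangle+\sum_{k<\ell}\langle g,\xi_k\rangle\le\big(\nu+2\sqrt{V_R}\big)\|u\|+2\ell V_R .$$

Insert this in (2.3) and maximize over $\|u\|$. □

It remains to bound $\nu$. In doing so we replace $x_i$ and $d_i$ by $\beta^{i/2}x_i$ and $\beta^{i/2}d_i$, so that the discount factor disappears from (2.5), (2.6) and the definition of $\nu$. This preserves Gaussianity, kurtosis and the MDS property.

### B. Gaussian Preferences

**Theorem 4.1:** Let $x$ be Gaussian with arbitrary covariance. For all $\beta\in(0,1]$ and $\sigma_w>0$:

i) $V_F\le(\ell+4)^2\,V_R$;

ii) $V_F\le\big[(\pi^{-1}\ln n+3)^2+2\ell\big]\,V_C$.

*Proof:* Let $d$ be an MDS with $\|d\|\le1$. Its entries are orthogonal, so $d_i=s_i\psi_i$, where $s_i\ge0$, $\sum s_i^2\le1$, and the nonzero $\psi_i$ are orthonormal.

i) Put $G=2V_R$, which we may assume positive. For a set $A$ of stages, consider the rule with gain one on $A$ and zero elsewhere. By (2.4),

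$$\sum_{i\in A}\operatorname{var}(x_i\mid x_j,\ j\in A,\ j<i)\le G. \tag{4.3}$$

Construct $A_k$ by scanning the stages in order. Admit $i$ when the variance of $x_i$, given the variables already admitted, exceeds $4^{-k}G$. By (4.3), $|A_k|<4^k$.

Let $k_*=\lceil\ell/2\rceil$, so that $4^{k_*}\ge n$. For $k<k_*$, let $\mathcal H_k\subset L^2$ be the span of the $x_j$ with $j\in A_0\cup\dots\cup A_k$. Let $\mathcal H_{k_*}$ be the span of all the $x_j$. Then $\mathcal H_0=\{0\}$, and every $x_i$ lies within distance $2^{-k}\sqrt G$ of $\mathcal H_k$.

The orthogonal projection $P_k$ onto $\mathcal H_{k+1}\ominus\mathcal H_k$ has rank at most $4^{k+1}$. By Bessel's inequality,

$$\sum_iE[d_i\,P_kx_i]\le2^{-k}\sqrt G\,\sum_is_i\|P_k\psi_i\|_{L^2}\le2^{-k}\sqrt G\,\sqrt{4^{k+1}}=2\sqrt G .$$

Summing over $k<k_*$ gives $\nu\le(\ell+1)\sqrt{2V_R}$. Proposition 4.1 now bounds $V_F/V_R$ by $(\ell+1+\sqrt2)^2+2\ell\le(\ell+4)^2$.

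ii) Write $x=Mv$, where $M$ is lower triangular and $v$ is the standard normal vector of normalized innovations. Where an innovation vanishes, $v_i$ is drawn from $\zeta$. The matrix $C_{ij}=E[\psi_iv_j]$ has norm at most one, and

$$\langle d,x\rangle=\sum_{j\le i}s_iM_{ij}C_{ij}.$$

Only the lower triangular part $C^\triangle$ of $C$ enters this sum. By the Appendix, its norm is at most $\omega:=1+\pi^{-1}(1+\ln n)$.

Form (2.7) with $F=C^\triangle/\omega$, and multiply the $i$th entry by $s_i$. The result is a causal MDS $\tilde d$ with $\|\tilde d\|\le1$ and $\langle\tilde d,x\rangle=\langle d,x\rangle/\omega$. By (2.6), $\nu\le\omega\sqrt{2V_C}$. Apply Proposition 4.1, noting that $\omega+\sqrt2<\pi^{-1}\ln n+3$. □

Theorems 3.1, 3.2 and 4.1 together give the following.

**Corollary 4.1:** Take suprema over all nonzero Gaussian preferences with $n$ stages, and over $\beta$ and $\sigma_w$. As $n\to\infty$,

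$$\sup\frac{V_F}{V_C}=\frac{\ln^2n}{\pi^2}+O(\ln n),\qquad \sup\frac{V_C}{V_R}=\Theta(\ln^2n).$$

*Remark 4.1:* Part i) of Theorem 4.1 fails for non-Gaussian preferences, even bounded ones. Take $\beta=1$, independent fair signs $s_j$, and $x_i=s_i+\frac14\sum_{j=0}^N2^{-j}s_j$. The causal policy $u_i=\operatorname{sign}x_i=s_i$ earns at least $n/2$.

On the other hand, each $x_i$ determines the whole path. Under a rule, the stages with $|L_i|<1/n$ earn at most $9/4$ in total. The first other stage earns at most $9/8$, and after it $p_i\to0$ uniformly as $\sigma_w\to0$. Hence $V_R\le4$ for small $\sigma_w$. □

## V. General Preferences, and the Infinite Horizon Case

### A. Arbitrary Distributions with Bounded Kurtosis

Let $V_D\le V_C$ be the supremum of $J$ over causal policies that do not use $\zeta$. Note that $V_R\le V_D$.

**Theorem 5.1:** Let $x$ have any joint distribution satisfying $Ex_i^4\le\kappa(Ex_i^2)^2$ for all $i$, where $\kappa\ge1$. Put $K=\lceil\log_2(16n^3\kappa)\rceil$. For all $\beta\in(0,1]$ and $\sigma_w>0$,

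$$V_F\le900K^2\,V_D .$$

The causal controller will disclose quantized values of $x_i$, paying a fixed price for each unit of entropy. We need two lemmas. The first concerns the entropy-constrained quantizer of [7].

**Lemma 5.1:** Let $X$ take finitely many values, and let $\lambda>0$. There is a function $Q$ of $X$ such that

$$\lambda H(Q)\le\operatorname{var}E[X|Q],\qquad E\Big[\exp\frac{(X-E[X|Q])^2}{2\lambda}\,\Big|\,Q\Big]\le5 .$$

*Proof:* Choose the partition $Q$ of the range of $X$ that maximizes $\operatorname{var}E[X|Q]-\lambda H(Q)$. The trivial partition scores zero, which gives the first inequality.

For the second, condition on one cell and shift $X$ to have mean zero there. Let $t>0$ and $p=P(X\ge t)>0$. Per unit probability of the cell, splitting it at $t$ raises the variance term by at least $pt^2$. It raises the entropy by at most $p\ln(e/p)$. Optimality therefore forces $p\le e^{1-t^2/\lambda}$.

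The same bound holds for the lower tail. Hence the expectation is at most $\int_0^\infty\min(1,2e/s^2)\,ds=2\sqrt{2e}<5$. □

The second lemma bounds the correlation of an MDS with a process of small entropy.

**Lemma 5.2:** Let $d$ be an MDS, and put $D_i=d_i^2+E[d_i^2|d^{i-1}]$. If $\xi_0,\dots,\xi_N$ are measurable with respect to a finite sigma field $\mathcal Z$, then

$$\sum_iE[d_i\xi_i]\le\Big(2H(\mathcal Z)\sum_iE[D_i\xi_i^2]\Big)^{1/2}.$$

*Proof:* Let $P_i$ be the law of $d_i$ given $d^{i-1}$, and $\tilde P_i$ its law given $(d^{i-1},\mathcal Z)$. Let $\Delta_i$ be the relative entropy of $\tilde P_i$ with respect to $P_i$.

The law $P_i$ has mean zero. The Cauchy–Schwarz inequality and the standard bound on Hellinger distance by relative entropy give

$$\Big(\int t\,d\tilde P_i\Big)^2\le2\int t^2\,(dP_i+d\tilde P_i)\int\Big(\sqrt{d\tilde P_i}-\sqrt{dP_i}\Big)^2\le2E[D_i|d^{i-1},\mathcal Z]\,\Delta_i .$$

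Thus $E[d_i\xi_i]\le(2E[D_i\xi_i^2])^{1/2}(E\Delta_i)^{1/2}$. Sum over $i$, apply Cauchy–Schwarz again, and use $\sum_iE\Delta_i=\mathbb I(\mathcal Z;d)\le H(\mathcal Z)$. □

For a filtration with $\mathcal Z_i\subset\sigma(x^i)$ and $\mathcal Z_{-1}$ trivial, call the sequence

$$E[x_i|\mathcal Z_i]-E[x_i|\mathcal Z_{i-1}],\qquad i=0,\dots,N,$$

a *disclosure* of $x$.

**Proposition 5.1:** Let $\beta=1$. Suppose that $x$ takes finitely many values, $Ex_i=0$, $Ex_i^4\le\kappa$, and every disclosure of $x$ has norm at most one. Then $\nu\le14K+3$.

*Proof:* Put $\lambda_0=4n^2\kappa$ and $\lambda_k=2^{-k}\lambda_0$, so that $\lambda_K\le1/(4n)$.

*Step 1: A family of disclosures.* We construct sigma fields $\mathcal Z_{k,i}\subset\sigma(x^i)$ for $0\le k\le K$, increasing in both indices. They are taken to be trivial if either index is $-1$.

Let $\mathcal A_{k,i}=\mathcal Z_{k,i-1}\vee\mathcal Z_{k-1,i}$. On each atom of $\mathcal A_{k,i}$, apply Lemma 5.1 with $\lambda=\lambda_k$ to the conditional law of $x_i$. Call the resulting label $Q_{k,i}$, and put

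$$\mathcal Z_{k,i}=\mathcal A_{k,i}\vee\sigma(Q_{k,i}),\qquad m_{k,i}=E[x_i|\mathcal Z_{k,i}].$$

For fixed $k$, Lemma 5.1 and the hypothesis on disclosures give

$$\lambda_k\sum_iH(Q_{k,i}|\mathcal A_{k,i})\le\sum_iE\big(m_{k,i}-E[x_i|\mathcal A_{k,i}]\big)^2\le\sum_iE\big(m_{k,i}-E[x_i|\mathcal Z_{k,i-1}]\big)^2\le1 .$$

Apply the chain rule to the labels in lexicographic order. This yields

$$H(\mathcal Z_{k,N})\le\sum_{l\le k}\frac1{\lambda_l}\le\frac2{\lambda_k}. \tag{5.1}$$

Lemma 5.1 also gives

$$E\big[\exp\{(x_i-m_{k,i})^2/2\lambda_k\}\,\big|\,\mathcal Z_{k,i}\big]\le5. \tag{5.2}$$

*Step 2: The two ends of the chain.* By (5.2) and Jensen's inequality, $\|x-m_K\|^2\le2n\lambda_K\ln5\le1$.

Since $H(\mathcal Z_{0,i})\le1/\lambda_0$, this sigma field has an atom $B$ with $P(B)\ge e^{-1/\lambda_0}$. Thus $P(B^c)\le1/\lambda_0\le1/2$. Using $Ex_i=0$,

$$Em_{0,i}^2\le E[x_i^2;B^c]+\frac{(E[x_i;B^c])^2}{P(B)}\le2E[x_i^2;B^c]\le2\sqrt{\kappa/\lambda_0}=\frac1n .$$

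So $\|m_0\|\le1$.

*Step 3: Truncation across scales.* For $0\le k<K$, put

$$\xi_{k,i}=m_{k+1,i}-m_{k,i}=E[x_i-m_{k,i}|\mathcal Z_{k+1,i}],\qquad R_i=\sum_{k<K}\frac{\xi_{k,i}^2}{\lambda_k}.$$

By (5.2) and Jensen's inequality, $E[\exp(\xi_{k,i}^2/2\lambda_k)|\mathcal Z_{k,i}]\le5$. Conditioning successively in $k$ gives $Ee^{R_i/2}\le5^K$.

Let $\tilde\xi_{k,i}=\xi_{k,i}$ if $\sum_{l\le k}\xi_{l,i}^2/\lambda_l\le12K$, and $\tilde\xi_{k,i}=0$ otherwise. Then $\tilde\xi_k$ is $\mathcal Z_{k+1,N}$-measurable, and

$$\sum_{k<K}\tilde\xi_{k,i}^2/\lambda_k\le12K. \tag{5.3}$$

The remainder $r_i=\sum_k(\xi_{k,i}-\tilde\xi_{k,i})$ satisfies

$$r_i^2\le2\lambda_0R_i\,1\{R_i>12K\}\le8\lambda_0\,e^{R_i/2-3K}.$$

Since $8n\lambda_0\le2^{K+1}$, it follows that $\|r\|^2\le2(10e^{-3})^K\le1$.

*Step 4: Summation.* Let $d$ be an MDS with $\|d\|\le1$, so that $\sum_iED_i\le2$. Use Lemma 5.2 with (5.1), then Cauchy–Schwarz over $k$, and then (5.3):

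$$\sum_{k<K}\langle d,\tilde\xi_k\rangle\le\sum_{k<K}\Big(8\sum_iE\big[D_i\tilde\xi_{k,i}^2\big]\big/\lambda_k\Big)^{1/2}\le(8K\cdot12K\cdot2)^{1/2}\le14K .$$

The three other terms of $x=\sum_k\tilde\xi_k+m_0+r+(x-m_K)$ contribute at most one each. □

*Proof of Theorem 5.1:* Absorb the discount factor as in Section IV-A, and assume $x\ne0$. A disclosure $d$ is a deterministic causal MDS with $\langle d,x\rangle=\|d\|^2$. By (2.6), $\|d\|^2\le2V_D$. By (2.5), $Ex_i^2\le2V_D$.

Hence every disclosure of $X=x/(2\sqrt{2V_D})$ has norm at most $1/2$, and $EX_i^4\le\kappa$.

Let $\bar X_i$ be the conditional expectation of $X_i$ given a finite partition of its range, chosen so fine that $\|X-\bar X\|\le1/2$. For a fixed filtration, the disclosure is a linear contraction of the process. Thus $\bar X$ satisfies the hypotheses of Proposition 5.1. Adding the approximation error and undoing the scaling gives

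$$\nu\le(28K+7)\sqrt{2V_D}.$$

Proposition 4.1 now bounds $V_F/V_D$ by $(28K+7+\sqrt2)^2+2\ell$. This is at most $900K^2$, because $K\ge7$ and $\ell\le K$. □

Gaussian variables have kurtosis three. By Theorem 3.1, the order $\ln^2n$ in Theorem 5.1 is therefore sharp for every fixed $\kappa\ge3$.

### B. The Need for a Tail Condition

The dependence on $\kappa$ cannot be removed. The next example adapts the geometric lifetime used for dependent rewards in optimal stopping [10].

**Proposition 5.2:** Let $n=b^2$, $\beta=1$ and $\sigma_w\le1/b$. There is a preference process with unit variances and kurtosis at most $2^b$ for which $V_F\ge\sqrt n\,V_C/16$.

*Proof:* Index the stages lexicographically by $(r,j)$, with $0\le r,j<b$. Let the $s_j$ be independent fair signs. Let $\tau\in\{0,\dots,b-1\}$ be independent of them, with $P(\tau\ge r)=2^{-r}$. Put

$$x_{r,j}=2^{r/2}s_j\,1\{\tau\ge r\}.$$

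The sequence $d_{r,j}=x_{r,j}1\{\tau=r\}$ is an MDS with $\langle d,x\rangle=\|d\|^2\ge n/2$. Hence $V_F\ge n/4$.

Now let $u$ be causal and centered. Set $\hat s_{0,j}=0$, and obtain $\hat s_{r+1,j}$ by clipping $\hat s_{r,j}+2^{-r/2}y_{r,j}/2$ to $[-1,1]$. Put

$$\varepsilon_{r,j}=s_j-\hat s_{r,j},\qquad \delta_{r,j}=2^{r/2}\hat s_{r,j}\,1\{\tau\ge r\}.$$

Write $E_r$ for expectation given $\tau\ge r$. Clipping does not increase the error, so expanding the square gives

$$E[u_{r,j}(x_{r,j}-\delta_{r,j})]\le E_r\varepsilon_{r,j}^2-E_r\varepsilon_{r+1,j}^2+\tfrac14\big(Eu_{r,j}^2+2^{-r}\sigma_w\big).$$

By causality, on $\{\tau\ge r\}$ the variable $\varepsilon_{r+1,j}$ is a function of $(s,w,\zeta)$ alone. Thus $E_r\varepsilon_{r+1,j}^2=E_{r+1}\varepsilon_{r+1,j}^2$ for $r<b-1$. The sum over $r$ telescopes, and

$$\langle u,x-\delta\rangle\le2b+\tfrac14\|u\|^2 .$$

Next, $y$ is an MDS, and $\hat s_{r,j}$ depends only on earlier values of $y$. So the products $\hat s_{r,j}y_{r,j}$ are orthogonal. Since $2^{r/2}1\{\tau\ge r\}$ has unit second moment,

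$$\langle u,\delta\rangle=\langle y,\delta\rangle\le\sum_r\Big(\sum_jEy_{r,j}^2\Big)^{1/2}\le\sqrt b\,\big(\|u\|+\sqrt{n\sigma_w}\big)\le\sqrt b\,\|u\|+b .$$

Therefore $J\le3b+\sqrt b\,\|u\|-\frac14\|u\|^2\le4b$. □

### C. The Infinite Horizon Case

Let $N=\infty$ and $\beta<1$, and require $\|u\|<\infty$. The role of $n$ is now played by $\Lambda=1/(1-\beta)$.

**Theorem 5.2:** Suppose that the $x_i$ have a common variance. As $\beta\to1$, the following bounds hold uniformly in $x$ and $\sigma_w$.

i) If the kurtosis of each $x_i$ is at most $\kappa$, then $V_F\le O(\ln^2(\kappa\Lambda))\,V_D$.

ii) If $x$ is Gaussian, then $V_F\le O(\ln^2\Lambda)\,V_R$ and $V_F\le(1+o(1))\pi^{-2}(\ln\Lambda)^2\,V_C$.

The constant $\pi^{-2}$ is attained asymptotically by stationary Gaussian models of the form (2.2).

*Proof:* Let $\sigma$ be the common variance and $n=\lceil\Lambda\ln\Lambda\rceil$. The stages from $n$ onward earn at most $\sigma\beta^n\Lambda/2\le\sigma/2$, which is at most $V_R$.

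The first $n$ controls of a clairvoyant policy can be reproduced in the $n$-stage problem, by simulating the rest of the path from $\zeta$. Conversely, every $n$-stage policy extends by zero. So i) and ii) follow from Theorems 5.1 and 4.1.

For sharpness, take the stationary model with $\sigma_v=1$, $\sigma_w=1/\Lambda$ and $1-\rho=\Lambda^{-1}\ln\Lambda$. Then $\sigma_0=o(\Lambda)$, and Lemma 3.1 gives $V_C\le(1+o(1))\Lambda/2$.

Extend $x$ to negative times using $\zeta$, and apply the two-sided filter with frequency response $|1-\rho z|$, $|z|=1$. The output $d$ is standard Gaussian white noise. Since $|1-\rho z|\le1-\rho+|\arg z|$,

$$E[d_ix_i]\ge\frac1\pi\int_0^\pi\frac{d\theta}{1-\rho+\theta}\ge\frac1\pi\ln\frac1{1-\rho}.$$

By (2.6), $V_F\ge(1-o(1))\Lambda(\ln\Lambda)^2/(2\pi^2)$. □

## VI. Conclusion

For Gaussian preferences, the rule of [4] can be improved by a factor of order $\ln^2n$ in the worst case, and by no more. Memory and randomization already produce such an improvement in ARMA models, and complete foresight cannot exceed its order. The bound on foresight extends to all distributions of bounded kurtosis, where the causal controller uses quantizers with memory in addition to linear rules.

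Three questions remain open. We have not shown that the loss of order $q^2$ in Theorem 3.2 is the largest possible for ARMA models of order $q$. We do not know whether the constant $\pi^{-2}$ survives for non-Gaussian preferences of bounded kurtosis. With no tail condition, our bounds place the worst-case value of foresight only between the orders $\sqrt n$ and $n$.

## Appendix

We recall a proof of the known bound on triangular truncation [2], [12], using Landau's classical kernel.

Let $b_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $b_j^2\le1/(\pi j)$ for $j\ge1$. The polynomial $\phi(z)=(\sum_{j<n}b_jz^j)^2$ has its first $n$ coefficients equal to one.

Put $U_z=\operatorname{diag}(1,z,\dots,z^N)$. Comparing entries shows that $C^\triangle$ is the average of $\phi(z)U_z^*CU_z$ over the unit circle. If $C$ has norm at most one, the norm of $C^\triangle$ is thus at most the average of $|\phi|$. That average equals

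$$\sum_{j<n}b_j^2\le1+\frac{1+\ln n}{\pi}.$$
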